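\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\N{\mathbb N}
\newcommand\R{\mathbb R}
\newcommand\cP{\mathcal P}
\newcommand\cT{\mathcal T}
\newcommand\cC{\mathcal C}
\newcommand\cR{\mathcal R}
\newcommand\rank{\operatorname{rank}}

\newtheorem{mydef}{Definition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{myprop}{Proposition}[section]
\newtheorem{mycor}{Corollary}[section]
\newtheorem{myeg}{Example}

\title{Weakly Reversible Free-Choice Nets and Product Form:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take a weakly reversible free-choice Petri net, with race policy and rates of
the form $\kappa_t\Psi(x-I(t))\Phi(x)$. Mairesse and Nguyen proved that it has
deficiency zero, behaves as a generalized state machine, and has a product form
invariant measure. We give a short, self-contained proof. In each non-empty
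complex, keep one place with the fewest initial tokens. These places form the
state machine, and on them the non-linear traffic equations become linear ones,
which a sign argument solves. The same tools give, along classical lines, the
product form for all weakly reversible nets of deficiency zero. They also give a
converse: if one product form is invariant for every initial marking, then the
net is weakly reversible.
\end{abstract}

\section*{Introduction}

Product forms are a meeting point of queueing theory, chemistry, and Petri net
theory.

\medskip

For queues, the first examples are the networks of Jackson~\cite{Ja} and of
Gordon and Newell~\cite{GN}. Later, Kelly~\cite[Chapter 8]{Ke} showed how a
positive solution of certain non-linear ``traffic equations'' yields a product
form.

In chemistry, these equations express complex balance. Horn~\cite{Ho} and
Feinberg~\cite{Fe} solved them for weakly reversible networks of deficiency
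zero. Anderson, Craciun, and Kurtz~\cite{ACK} drew the consequence for the
stochastic model.

For Petri nets, a structural criterion was found by Haddad, Moreaux, Sereno, and
Silva~\cite{HMSS}. Mairesse and Nguyen~\cite{MN} identified it with deficiency
zero and then turned to free-choice nets. Their central result is that a weakly
reversible free-choice net is a generalized state machine in disguise, with
deficiency zero and a product form \cite[Lemma 3.3 and Theorem 3.2]{MN}.

\medskip

How much of the theory does this result need?

\medskip

The proof in \cite{MN} is the only one we know; the later paper \cite{HMN}
refers to it. It compares complexes with clusters, builds a reduced net, and
transfers the marking graph and the deficiency to that net. The deficiency of
the reduced net is computed through a second auxiliary net, which has one more
place. The product form comes from a separate theorem on generalized state
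machines, which relies on Perron--Frobenius theory and on Kelly's Theorem.

\medskip

We replace this chain by one choice: in each non-empty complex, select a place
with the fewest initial tokens. The state machine is then a subnet of the given
net. The deficiency is read off the rows of the incidence matrix, and a solution
of the non-linear equations can be written down from a solution of the linear
ones. No property has to be transferred back from another net, and state
machines need no separate treatment. Two preliminary facts remain, and each is
proved in a few lines. Neither Perron--Frobenius theory nor Feinberg's Theorem
is used. The result, Theorem~\ref{th:fc}, has the hypotheses and all the
conclusions of the original.

\medskip

Several ingredients are borrowed. The disjointness of the complexes and the
minimum of the marking over a complex both appear in \cite{MN}. The selected
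places are ``witnesses'' in the sense of \cite{HMSS,HMN}, and the others are
what Petri net theory calls implicit places. The computation in
Proposition~\ref{pr:kelly} is that of \cite{Ke,ACK}. Balancing the flow across a
cut, as in Proposition~\ref{pr:lte}, is Markov chain folklore. Our contribution
is the direct proof of the free-choice theorem from these ingredients.

\medskip

We also prove the other product form theorem of \cite{MN}, on weakly reversible
nets of deficiency zero (their Theorem 2.3, our Theorem~\ref{th:def0}). It takes
one more paragraph, and there we claim no new idea.

\section{Model}

For vectors indexed by the places, $\leqslant$ is the coordinate-wise order,
$u^x=\prod_p u_p^{x_p}$, and $x!=\prod_p x_p!$. We write $u>0$ when all the
coordinates of $u$ are strictly positive.

\subsection{Petri nets}

\begin{mydef}[Petri net]
A {\em Petri graph} consists of non-empty finite sets $\cP$ of places and $\cT$
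of transitions, and of maps $I,O:\cT\to\N^{\cP}$ giving the input and output
bags. A {\em Petri net} is a Petri graph with an initial marking
$M_0\in\N^{\cP}$.
\end{mydef}

As in \cite{MN}, we assume $I(t)\neq O(t)$ for all $t$. A {\em firing} of $t$ is
a move
\[
m+I(t)\ \xrightarrow{\ t\ }\ m+O(t), \qquad m\in\N^{\cP}.
\]
Thus $t$ is enabled at $x$ when $x\geqslant I(t)$. Let $\cR(M_0)$ be the set of
markings obtained from $M_0$ by zero or more firings. With the firings as arcs,
it forms the {\em marking graph}.

\subsection{Deficiency and weak reversibility}

The bags $I(t)$ and $O(t)$ are the {\em complexes}. Their set is $\cC$, and the
zero bag is written $\emptyset$. The {\em reaction graph} has node set $\cC$ and
an arc $I(t)\to O(t)$ for each $t$. Define a $(\cP\times\cT)$-matrix $N$ and a
$(\cC\times\cT)$-matrix $A$ by
\[
N_{p,t}=O(t)_p-I(t)_p, \qquad
A_{C,t}={\bf 1}_{\{O(t)=C\}}-{\bf 1}_{\{I(t)=C\}} .
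\]

\begin{mydef}[Deficiency, weak reversibility]
The {\em deficiency} is $\rank A-\rank N$. The net is {\em weakly reversible} if
the connected components of its reaction graph are strongly connected, that is,
if every arc lies on a circuit.
\end{mydef}

A row vector $g$ satisfies $gA=0$ exactly when it is constant on each of the
$\ell$ components. So the deficiency also equals $|\cC|-\ell-\rank N$.

\subsection{Markovian Petri nets with race policy}

\begin{mydef}[Markovian Petri net]
Fix constants $\kappa_t>0$ and functions $\Phi,\Psi:\N^{\cP}\to(0,\infty)$. The
{\em marking process} is the continuous-time Markov chain on $\cR(M_0)$ in which
$t$ fires from $x$ at rate
\begin{equation}\label{eq:rates}
\mu_t(x)=\kappa_t\,\Psi(x-I(t))\,\Phi(x) \quad\text{if } x\geqslant I(t),
\qquad \mu_t(x)=0 \quad\text{otherwise.}
\end{equation}
\end{mydef}

These are the rates of \cite{MN}. {\em Constant rates} correspond to
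$\Phi=\Psi=1$, and {\em mass-action rates} to $\Phi(x)=1/\Psi(x)=x!$.

\medskip

Given a measure $\pi$, the {\em flow} of a firing of $t$ from $x$ is
$\pi(x)\mu_t(x)$. The measure is {\em invariant} on $\cR(M_0)$ if, in the
marking graph, the total flows into and out of each marking agree. The process
is {\em ergodic} if it is irreducible, non-explosive and positive recurrent.

We quote one standard fact. An irreducible process with an invariant measure
$\pi>0$ is ergodic, and the normalization of $\pi$ is its unique stationary
distribution, as soon as
\begin{equation}\label{eq:erg}
\sum_x\pi(x)<\infty \qquad\text{and}\qquad \sum_{x,t}\pi(x)\mu_t(x)<\infty .
\end{equation}
The second condition makes the jump chain recurrent and so excludes explosion;
see \cite[Theorem 2]{ACKK} and \cite[Section 3.5]{No}. Both conditions hold
trivially on a finite state space.

\section{Product form results}

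For $y\in\R^{\cC}$ and $C\in\cC$, set
\[
F_C(y)=\sum_{t:\,O(t)=C}\kappa_t\,y_{I(t)}-\sum_{t:\,I(t)=C}\kappa_t\,y_{I(t)} .
\]
For $u\in\R^{\cP}$ with $u>0$, set $\widehat u=(u^C)_{C\in\cC}$ and
$\pi_u(x)=\Phi(x)^{-1}u^x$. We call $\pi_u$ a {\em product form}.

\begin{mydef}[Traffic equations]
The {\em linear traffic equations (LTE)} are $F_C(y)=0$, $C\in\cC$, with unknown
$y$. The {\em non-linear traffic equations (NLTE)} are $F_C(\widehat u)=0$,
$C\in\cC$, with unknown $u$.
\end{mydef}

\subsection{Non-linear traffic equations and Kelly's computation}

\begin{myprop}\label{pr:kelly}
In a weakly reversible Markovian Petri net, the marking process is irreducible.
If moreover $u>0$ solves the NLTE, then $\pi_u$ is invariant on $\cR(M_0)$.
\end{myprop}

\begin{proof}
A firing $m+I(t)\to m+O(t)$ can be undone: take a path from $O(t)$ to $I(t)$ in
the reaction graph and add $m$ to each of its nodes. So the marking graph is
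strongly connected, and it contains every firing that ends in $\cR(M_0)$.

By \eqref{eq:rates}, the flow of the firing $m+I(t)\to m+O(t)$ under $\pi_u$ is
$\Psi(m)u^m\cdot\kappa_t u^{I(t)}$. This firing ends at $x$ if $m=x-O(t)$, and
it starts at $x$ if $m=x-I(t)$. Summing over all firings, we obtain for every
$x\in\N^{\cP}$
\begin{equation}\label{eq:kelly}
(\text{flow into }x)-(\text{flow out of }x)
=\sum_{C\in\cC,\ C\leqslant x}\Psi(x-C)\,u^{x-C}\,F_C(\widehat u).
\end{equation}
The right-hand side vanishes when $u$ solves the NLTE.
\end{proof}

\subsection{Linear traffic equations and a sign argument}

Let $S\subset\cC$. When the $F_C$, $C\in S$, are added up, the arcs with both
ends in $S$ cancel. This leaves
\begin{equation}\label{eq:cut}
\sum_{C\in S}F_C(y)=\sum_{t\text{ enters }S}\kappa_t\,y_{I(t)}
-\sum_{t\text{ leaves }S}\kappa_t\,y_{I(t)} .
\end{equation}

The next statement is classical. It is usually derived from Perron--Frobenius
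theory \cite{MN}, from the matrix-tree theorem \cite{SRJ}, or by averaging and
compactness \cite{LH}. The sign of a solution is all that one needs to look at.

\begin{myprop}\label{pr:lte}
In a weakly reversible Markovian Petri net, the LTE have a solution $y>0$.
\end{myprop}

\begin{proof}
Different components involve different unknowns, so assume that the reaction
graph is strongly connected. By \eqref{eq:cut} with $S=\cC$, the $|\cC|$
equations are linearly dependent. Hence they have a solution $y\neq0$. After a
change of sign if needed, $S=\{C: y_C>0\}$ is non-empty. For this $S$, the
left-hand side of \eqref{eq:cut} is zero, the entering terms are $\leqslant 0$,
and the leaving terms are $>0$. So no arc leaves $S$, and $S=\cC$.
\end{proof}

\paragraph{Roadmap.}
The free-choice theorem uses Propositions~\ref{pr:kelly} and~\ref{pr:lte} only.
A reader who wants just that theorem can go to Section~\ref{se:fc} now.

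\subsection{Deficiency zero and product form}

The passage through logarithms below is the classical one \cite{Ho,Fe}. A recent
account in terms of row spaces is \cite[Section 3.1]{LH}.

\begin{mythm}\label{th:def0}
Let a Markovian Petri net be weakly reversible and of deficiency~$0$. Then the
NLTE have a solution $u>0$, and $\pi_u$ is invariant on $\cR(M_0)$. For
mass-action rates, the process is ergodic, with stationary distribution
proportional to $u^x/x!$.
\end{mythm}

\begin{proof}
Row $p$ of $N$ is $\sum_C C_p\,A_{C,\cdot}$, a combination of rows of $A$. The
ranks being equal, $N$ and $A$ have the same row space. Take $y>0$ from
Proposition~\ref{pr:lte} and choose $z\in\R^{\cP}$ with $zN=(\log y)A$. For
$u_p=e^{z_p}$, this reads $u^{O(t)}/u^{I(t)}=y_{O(t)}/y_{I(t)}$. So the ratio
$u^C/y_C$ is the same at both ends of each arc, and
\[
F_C(\widehat u)=(u^C/y_C)\,F_C(y)=0 .
\]
Proposition~\ref{pr:kelly} now gives irreducibility and invariance. For
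mass-action rates, put $K=\sum_{m\in\N^{\cP}}u^m/m!=\exp(\sum_p u_p)$. The two
sums in \eqref{eq:erg} are at most $K$ and $K\sum_t\kappa_tu^{I(t)}$.
\end{proof}

\subsection{A converse}

The identities \eqref{eq:kelly} and \eqref{eq:cut} can also be read backwards.
Part (a) below goes back to \cite{Ho}. Versions of part (b) are known for
mass-action rates \cite[Theorem 5.1]{CW} and for some other rates
\cite[Theorem 4.2]{AN}.

\begin{myprop}\label{pr:conv}
Fix a Petri graph, rates of the form \eqref{eq:rates}, and $u>0$.
\begin{enumerate}
\item[(a)] If $u$ solves the NLTE, the Petri graph is weakly reversible.
\item[(b)] If $\pi_u$ is invariant on $\cR(M_0)$ for every $M_0\in\N^{\cP}$,
then $u$ solves the NLTE.
\end{enumerate}
\end{myprop}

\begin{proof}
(a) Given $t$, let $S$ be the set of complexes reachable from $O(t)$ in the
reaction graph, $O(t)$ included. No arc leaves $S$. By \eqref{eq:cut} with
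$y=\widehat u$, no arc enters $S$ either. So $I(t)\in S$, and $t$ lies on a
circuit.

(b) Consider a firing $w\to x$. The flow into $x$ from $\cR(x)$ and the flow
into $x$ from $\cR(w)\supset\cR(x)$ are both equal to the flow out of $x$. Since
$w$ contributes a positive amount to the second, $w\in\cR(x)$. Thus invariance
on $\cR(x)$ involves all the firings ending at $x$, and \eqref{eq:kelly}
vanishes for every $x\in\N^{\cP}$. Suppose that some $F_C(\widehat u)$ is
non-zero, and take such a $C$ minimal for $\leqslant$. At $x=C$, the right-hand
side of \eqref{eq:kelly} is $\Psi(0)F_C(\widehat u)\neq0$, a contradiction.
\end{proof}

\section{Markovian free-choice nets and product form}\label{se:fc}

In this section the nets are non-weighted: all bags lie in $\{0,1\}^{\cP}$, and
we view them as sets of places.

\subsection{State machines and Jackson networks}

\begin{mydef}[State machines]
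A non-weighted net is a {\em state machine} if each bag contains exactly one
place. It is a {\em generalized state machine} if each bag contains at most one
place.
\end{mydef}

With constant rates, a generalized state machine is a Jackson network under
another name \cite[Section 3.2]{MN}. A place $p$ is a single-server queue with
service rate $\sum_{t:\,I(t)=\{p\}}\kappa_t$. A served customer picks one of
these transitions with probability proportional to $\kappa_t$. The customer then
moves to $O(t)$, or exits if $O(t)=\emptyset$. A transition with
$I(t)=\emptyset$ is a Poisson source of rate $\kappa_t$. The two descriptions
give the same jump rates.

\subsection{Free-choice Petri nets}

\begin{mydef}[Free-choice net]
A non-weighted net is {\em free-choice} if any two input bags are equal or
disjoint.
\end{mydef}

\begin{mythm}\label{th:fc}
Consider a weakly reversible free-choice Petri net, with any initial marking
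$M_0$ and any rates of the form \eqref{eq:rates}.
\begin{enumerate}
\item[(i)] The deficiency is $0$.
\item[(ii)] The NLTE have a solution $u>0$. The marking process is irreducible,
and $\pi_u(x)=\Phi(x)^{-1}\prod_p u_p^{x_p}$ is invariant on $\cR(M_0)$.
\item[(iii)] Deleting some places leaves a weakly reversible generalized state
machine. Restriction of markings to the remaining places is an isomorphism of
marking graphs that preserves the names of the transitions. With the rates
carried over, the two processes have the same generator.
\item[(iv)] If $\emptyset\notin\cC$, this subnet is a state machine, $\cR(M_0)$
is finite, and the process is ergodic. Its stationary distribution is
$\pi_u/\sum_{x\in\cR(M_0)}\pi_u(x)$.
\end{enumerate}
\end{mythm}

\begin{proof}
By weak reversibility, an arc leaves every complex, so every complex is an input
bag. By free choice, distinct complexes are therefore disjoint. In each
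non-empty complex $C$, select a place $p_C$ at which $M_0$ is smallest.

\smallskip

(i) If $p\in C$, then $C$ is the only complex containing $p$, so row $p$ of $N$
is row $C$ of $A$. A place in no complex gives a zero row. Every row of $A$
occurs in this way, except row $\emptyset$ if there is one, and that row is
minus the sum of the others. Hence $\rank N=\rank A$.

\smallskip

(ii) Take $y>0$ from Proposition~\ref{pr:lte}, scaled so that $y_\emptyset=1$ if
$\emptyset\in\cC$. Set
\[
u_{p_C}=y_C \quad (C\neq\emptyset), \qquad u_p=1 \quad\text{for all other places.}
\]
Then $u^C=y_C$ for every complex, so $u$ solves the NLTE. Apply
Proposition~\ref{pr:kelly}.

\smallskip

(iii) Delete the unselected places. Each non-empty bag $C$ becomes $\{p_C\}$,
which gives a generalized state machine with the same reaction graph. The places
of $C$ have equal rows in $N$. So, for $x\in\cR(M_0)$ and $p\in C$,
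\[
x_p-x_{p_C}=(M_0)_p-(M_0)_{p_C}\geqslant 0 ,
\]
while a place in no complex keeps its initial tokens. It follows that $x$ is
determined by its restriction $x'$, and that $x\geqslant C$ if and only if
$x_{p_C}\geqslant1$. Thus $x$ and $x'$ enable the same transitions. As firing
commutes with restriction, $x\mapsto x'$ is the required isomorphism.

\smallskip

(iv) If $\emptyset\notin\cC$, each firing moves one token from a selected place
to another. So $\sum_C x_{p_C}$ is constant, and $\cR(M_0)$ is finite by (iii).
Conclude with (ii).
\end{proof}

The rates carried over in (iii) still have the form \eqref{eq:rates}. Indeed,
compose $\Phi$ and $\Psi$ with the map
$x'\mapsto M_0+\sum_{C\neq\emptyset}\bigl(x'_{p_C}-(M_0)_{p_C}\bigr)C$. In
particular, constant rates stay constant, and the process is then that of a
Jackson network.

\medskip

Proposition~\ref{pr:lte} is itself the case of (ii) in which the net is a state
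machine, since the NLTE are then the LTE. Any proof of the theorem has to prove
it or quote it.

\begin{myeg}\rm
Take the net
\[
a+b\xrightarrow{\kappa_1}c,\qquad c\xrightarrow{\kappa_2}a+b,\qquad
c\xrightarrow{\kappa_3}d+e,\qquad d+e\xrightarrow{\kappa_4}a+b,
\]
with constant rates and $M_0=5a+3b+2e$. The selected places are $b$, $c$ and
$d$. They form a closed Jackson network with three customers, and $x_a=x_b+2$,
$x_e=x_d+2$. The LTE are solved by $y_{a+b}=(\kappa_2+\kappa_3)/\kappa_1$,
$y_c=1$, $y_{d+e}=\kappa_3/\kappa_4$. So the stationary distribution is
proportional to
\[
\Bigl(\frac{\kappa_2+\kappa_3}{\kappa_1}\Bigr)^{x_b}
\Bigl(\frac{\kappa_3}{\kappa_4}\Bigr)^{x_d}.
\]
\end{myeg}

We can now say in what precise sense state machines are the only free-choice
nets with a product form.

\begin{mycor}\label{co:fc}
For a free-choice Petri graph with rates of the form \eqref{eq:rates}, the
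following are equivalent:
\begin{enumerate}
\item[(a)] the Petri graph is weakly reversible;
\item[(b)] the NLTE have a solution $u>0$;
\item[(c)] for some $u>0$, the measure $\pi_u$ is invariant on $\cR(M_0)$ for
every $M_0$.
\end{enumerate}
When they hold, the net reduces to a generalized state machine for every $M_0$,
as in Theorem~\ref{th:fc}.
\end{mycor}

\begin{proof}
Theorem~\ref{th:fc} gives (a)$\Rightarrow$(b). Proposition~\ref{pr:conv} gives
(b)$\Rightarrow$(a) and (c)$\Rightarrow$(b). Finally, (a) and (b) together give
(c) by Proposition~\ref{pr:kelly}.
\end{proof}

\begin{myeg}\rm
One initial marking is not enough in (c). The Petri graph
\[
p_1\xrightarrow{\kappa_1}p_2+p_4,\qquad p_2\xrightarrow{\kappa_2}p_3,\qquad
p_3+p_4\xrightarrow{\kappa_3}p_1,
\]
taken from \cite[Section 2.7]{MN}, is free-choice and not weakly reversible.
Start it from a single token in $p_1$, with constant rates. The marking graph is
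the circuit $p_1\to p_2+p_4\to p_3+p_4\to p_1$, on which $\pi_u$ is invariant
for $u=(1/\kappa_1,1/\kappa_2,1/\kappa_3,1)$.
\end{myeg}

\begin{thebibliography}{99}

\bibitem{ACKK} D.~F. Anderson, D. Cappelletti, M. Koyama, and T.~G. Kurtz.
Non-explosivity of stochastically modeled reaction networks that are complex
balanced. {\em Bull. Math. Biol.} 80, 2018. arXiv:1708.09356.

\bibitem{ACK} D.~F. Anderson, G. Craciun, and T.~G. Kurtz.
Product-form stationary distributions for deficiency zero chemical reaction
networks. {\em Bull. Math. Biol.} 72, 2010. arXiv:0803.3042.

\bibitem{AN} D.~F. Anderson and T.~D. Nguyen.
Results on stochastic reaction networks with non-mass action kinetics.
arXiv:1712.01716, 2017.

\bibitem{CW} D. Cappelletti and C. Wiuf.
Product-form Poisson-like distributions and complex balanced reaction systems.
{\em SIAM J. Appl. Math.} 76, 2016. arXiv:1507.02195.

\bibitem{Fe} M. Feinberg.
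{\em Lectures on Chemical Reaction Networks.} Mathematics Research Center,
University of Wisconsin, 1979.

\bibitem{GN} W.~J. Gordon and G.~F. Newell.
Closed queuing systems with exponential servers. {\em Oper. Res.} 15, 1967.

\bibitem{HMN} S. Haddad, J. Mairesse, and H.-T. Nguyen.
Synthesis and analysis of product-form Petri nets.
{\em Fund. Inform.} 122, 2013. arXiv:1104.0291.

\bibitem{HMSS} S. Haddad, P. Moreaux, M. Sereno, and M. Silva.
Product-form and stochastic Petri nets: a structural approach.
{\em Performance Evaluation} 59, 2005.

\bibitem{Ho} F. Horn.
Necessary and sufficient conditions for complex balancing in chemical kinetics.
{\em Arch. Rational Mech. Anal.} 49, 1972.

\bibitem{Ja} J.~R. Jackson.
Networks of waiting lines. {\em Oper. Res.} 5, 1957.

\bibitem{Ke} F.~P. Kelly.
{\em Reversibility and Stochastic Networks.} Wiley, 1979.

\bibitem{LH} J. Liu and P. Huang.
Global convergence of weakly reversible deficiency zero mass action systems.
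arXiv:2612.13307, 2026.

\bibitem{MN} J. Mairesse and H.-T. Nguyen.
Deficiency zero Petri nets and product form.
{\em Fund. Inform.} 105(3), 2010. arXiv:0905.3158. Sections and statements are
cited with the arXiv numbering.

\bibitem{No} J.~R. Norris.
{\em Markov Chains.} Cambridge University Press, 1997.

\bibitem{SRJ} A. van der Schaft, S. Rao, and B. Jayawardhana.
Complex and detailed balancing of chemical reaction networks revisited.
arXiv:1503.01996, 2015.

\end{thebibliography}

\end{document}
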